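# One Extra Sample Suffices for Stochastic Bandits with Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which the context is hidden, its distribution is chosen by an adversary in each round, and the learner can only sample from that distribution. The known $\tilde O(d\sqrt T)$ regret bound requires a finite action set and $t$ samples in round $t$. We show that, for every $L$ and every action set, a learner with $L+1$ samples per round can compete with any given policy that has $L$ samples and is told the reward parameter. The excess regret is $O(d\sqrt{T\log T})$ in general and $\tilde O(\min\{K,d\log K\}^{1/4}\sqrt{dT})$ for $K$ actions. Without the extra sample it can be linear in $T$. As a consequence, we determine the minimax regret at every sample size for $T\ge d^2$, up to logarithmic factors: sampling adds $\Theta(T\min\{1,\sqrt{\log K/L}\})$ to the rate for exact contexts, with no dependence on the dimension. We also give an efficient UCB algorithm with the same sampling term, for linear and kernelized rewards.

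## 1 Introduction

A contextual bandit algorithm repeatedly looks at side information, selects an action, and sees the reward of that action only. Often the context that determines the reward is not available in time. A crop has to be chosen before the weather of the season is known, and the best available information may be a few runs of an expensive simulator.

Kirschner and Krause (2019) model this situation by a context distribution that changes from round to round. For $d$-dimensional linear rewards, their main theorem bounds the regret over $T$ rounds by $\tilde O(d\sqrt T)$ in two cases. Either the learner can compute expected features exactly, or there are finitely many actions and it draws $t$ samples in round $t$. The first case is an ordinary linear contextual bandit, whose minimax rate for $K$ actions was recently identified by Jin (2026). The second case is less well understood. With $L$ samples per round, the existing analysis treats the sampling error as misspecification and pays about $T\sqrt{d\log K/L}$ for it. For general misspecification the factor $\sqrt d$ is unavoidable (Lattimore et al., 2020).

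We show that the cost of sampling and the cost of learning the reward simply add. Our algorithm uses one additional sample per round to keep a forecast of the features calibrated, and runs a bandit algorithm on the forecasts. Its regret is that of a sample-based policy that knows the reward function, with leading constant one, plus the optimal regret for exact contexts, up to logarithms. This holds for every sample size and for infinite action sets.

Matching lower bounds then give the minimax regret. For instance, let $K\ge d$ be polynomial in $d$. Then about $T/d^{3/2}$ samples per round are necessary and sufficient for the optimal regret $\tilde O(d^{3/4}\sqrt T)$. At this sample size the misspecification bound is $\tilde O(d^{5/4}\sqrt T)$.

The optimal algorithm does not run in polynomial time. We therefore also analyze an efficient one, with regret $\tilde O(d\sqrt T)+O(T\sqrt{\log K/L})$. Earlier work is reviewed in Section 6.

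## 2 Context Distributions with Sample Access

Let $\mathcal X$ be a set of $K\le\infty$ actions, $\mathcal C$ a set of contexts, and $B$ the Euclidean unit ball of $\mathbb R^d$. The reward function is $f(x,c)=\phi_{x,c}^\top\theta$, with known features $\phi_{x,c}\in B$ and an unknown $\theta\in B$. We write $\bar\psi_{x,\mu}=\mathbb E_{c\sim\mu}\phi_{x,c}$. The horizon $T\ge2$ is known, and round $t$ proceeds as follows.

1. The environment selects a distribution $\mu_t$ on $\mathcal C$. The choice may depend on $\theta$ and on everything that happened in earlier rounds.
2. The learner receives a signal $S_t$ and plays $x_t\in\mathcal X$.
3. The learner observes $y_t=f(x_t,c_t)+\epsilon_t$, where $c_t$ is hidden, and one *extra sample* $c'_t$.

Given everything up to and including $x_t$, each of $c_t$ and $c_t'$ has law $\mu_t$. Given these as well, $\epsilon_t$ is centered and $\sigma$-subgaussian. We set $\rho=\sqrt{4+\sigma^2}$. The main case is that $S_t$ consists of $L$ independent draws from $\mu_t$, but Theorem 1 allows any signal. The regret is
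$$\mathcal R_T=\sum_{t=1}^T \big[f(x_t^*,c_t)-f(x_t,c_t)\big],\qquad x_t^*\in\arg\max_x\bar\psi_{x,\mu_t}^\top\theta .$$
We assume that maxima over actions are attained and that all maps are measurable. The letter $C$ denotes universal constants.

With few samples, even a learner that knows $\theta$ has regret, and we use such learners as a benchmark. Fix a $1/T$-net $U\subset B$ with $|U|\le(3T)^d$, and let $\bar\theta\in U$ be nearest to $\theta$. An *informed policy* $\pi$ specifies an action $\pi_t(u)$ for each $u\in U$, as a function of the observations up to and including $S_t$. Random seeds can be included in $S_t$. Its regret on the same run is
$$\mathcal R_T^\pi=\sum_{t=1}^T \big[f(x_t^*,c_t)-f(\pi_t(\bar\theta),c_t)\big].$$
The learner knows the map $\pi$ but not $\bar\theta$. An example is the *plug-in policy* $\pi_t(u)=\arg\max_x\tilde\psi_{t,x}^\top u$, where $\tilde\psi_{t,x}$ is the average of $\phi_{x,c}$ over the samples in $S_t$.

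## 3 Background

Besides the Azuma–Hoeffding inequality, we use three standard facts (see Lattimore and Szepesvári, 2020). They are Markov's inequality, the elliptical potential lemma, and the Kiefer–Wolfowitz theorem. We write $\|v\|_V^2=v^\top Vv$, and $Q^+$ for the pseudoinverse.

**Lemma 1.**

(a) *If $(Y_t)$ is adapted to $(\mathcal G_t)$ and $\mathbb E[e^{Y_t}\mid\mathcal G_{t-1}]\le1$, then $\sum_{t\le T}Y_t\le\log(1/\delta)$ with probability at least $1-\delta$.*

(b) *Let $\|v_t\|\le1$, $\lambda\ge1$, $V_t=\lambda I+\sum_{s\le t}v_sv_s^\top$ and $\Gamma\ge\log\det(I+\sum_{t\le T}v_tv_t^\top)$. Then $\sum_t\|v_t\|^2_{V_t^{-1}}\le\Gamma$ and $\sum_t\|v_t\|_{V_{t-1}^{-1}}\le\sqrt{2T\Gamma}$. In $\mathbb R^d$ one can take $\Gamma=d\log(3T)$.*

(c) *If finitely many vectors $m_x$ span a space of dimension at most $k$, there is a distribution $p^\circ$ such that $Q=\sum_xp^\circ(x)m_xm_x^\top$ has this space as its range and $\max_x\|m_x\|^2_{Q^+}\le k$.*

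The standard linear contextual bandit with adaptive contexts is the special case $\mathcal C=B^K$, $\phi_{x,c}=c_x$, with every $\mu_t$ a point mass. The following lower bound is known for it.

**Lemma 2** (Jin, 2026, Theorem 1). *Let $d,K\ge2$ and $T\ge d^2$, and let the noise be standard Gaussian. The minimax expected regret is at least a universal positive constant times $K^{1/4}\sqrt{dT}$ if $K\le d$, and times $\min\{\sqrt d,(d\log K/\log(2d))^{1/4}\}\sqrt{dT}$ if $K\ge d$.*

## 4 Bandits with Calibrated Features

A few samples do not determine the expected features accurately. However, a regret analysis depends on the feature errors only through certain weighted sums. We forecast the features so that these sums stay small, even if the individual errors are large. The extra sample makes the sums observable.

Define
$$k=\min\{K,d\},\qquad \kappa=\min\big\{\sqrt k,\ (k\log(3KT))^{1/4}\big\}.$$
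Thus $1\le\kappa\le\sqrt d$, and $\kappa=\sqrt d$ for infinite action sets.

**Theorem 1.** *Let $\Pi$ be a finite set of informed policies and $\delta\in(0,1)$. For every action set and every kind of signal, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathcal R_T\le\min_{\pi\in\Pi}\mathcal R_T^\pi+C\rho\Big(\kappa\sqrt{dT\log(3T)}+\sqrt{kT\log(1/\delta)}\Big)+C\sqrt{T\log|\Pi|}.$$

The excess regret does not depend on $L$. For the plug-in policy, $\mathbb E\mathcal R_T^\pi\le T\sqrt{2\log K/L}+2$; see Appendix C.2.

We now define the algorithm. Put $D=d\log(3T)+\log(64/\delta)$ and $D'=D+\log|\Pi|$. In round $t$ the learner uses only the finite set
$$A_t=\{\pi_t(u):\pi\in\Pi,\ u\in U\}.$$
It first draws a *forecast* $m_t=(m_{t,x})_{x\in A_t}\in U^{A_t}$ and then an action $x_t\in A_t$. We write
$$v_t=m_{t,x_t},\qquad \zeta_t=\phi_{x_t,c_t'}-v_t,\qquad V_t=I+\sum_{s\le t}v_sv_s^\top .$$
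Note that $\|\zeta_t\|\le2$. Let $\operatorname{proj}_V$ be the projection onto $B$ in the norm $\|\cdot\|_V$. Ties are always broken by a fixed rule.

**Experts.** There are $N$ experts. Expert $j$ holds an estimate $q_t^j\in B$ and recommends
$$x_t^j\in\arg\max_{x\in A_t}\big[m_{t,x}^\top q_t^j+h_t(x)\big],\qquad h_t(x)=\min\{2,\ z\|m_{t,x}\|_{V_{t-1}^{-1}}\}.$$
The experts and the scale $z$ depend on which term attains the minimum in $\kappa$.

*Case I: $\kappa=\sqrt k$.* Set $z=0$. There is one expert for each $u\in U$, with constant estimate $u$.

*Case II: $\kappa<\sqrt k$.* Set $z=\rho\kappa$. We use a projected version of the repair experts of Jin (2026). An expert is a list of at most $24D/\kappa^2$ triples $(t,x,s)\in[T]\times\mathcal X\times\{\pm1\}$. Its estimate starts at $0$. In round $t$, for each of its triples $(t,x,s)$ in order, it applies the *repair*
$$q\leftarrow\operatorname{proj}_{V_{t-1}}\Big(q+sz\,V_{t-1}^{-1}m_{t,x}\big/\|m_{t,x}\|_{V_{t-1}^{-1}}\Big).\tag{1}$$
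The repair is skipped if $x\notin A_t$ or $m_{t,x}=0$. The result is $q_t^j$. After the reward is observed, the expert applies
$$q\leftarrow\operatorname{proj}_{V_t}\big(q+V_t^{-1}v_t(y_t-v_t^\top q)\big).\tag{2}$$

In Case I, $\log N\le D$. In Case II, $\log N\le24D\kappa^{-2}\log(3KT)$. So in both cases
$$k\log N\le24\kappa^2D.\tag{3}$$

The learner also keeps a *track* $\tilde q^u_t$ for each $u\in U$. In Case I, $\tilde q_t^u=u$. In Case II the track starts at $0$ and follows (2), but selects its own repairs. While some $x\in A_t$ and sign $s$ satisfy
$$s\,m_{t,x}^\top(u-q)>z\|m_{t,x}\|_{V_{t-1}^{-1}},$$
it applies (1). Expanding the square shows that each such repair lowers $\|q-u\|^2_{V_{t-1}}$ by at least $z^2$. The loop therefore stops, and its result is $\tilde q_t^u$. Let $e_t^u=v_t^\top(\tilde q_t^u-u)\in[-2,2]$.

**Action distribution.** Set
$$\Lambda=\log\frac{64N}\delta,\qquad\eta=\frac1\rho\sqrt{\frac{\Lambda}{kT}},\qquad\gamma=8\rho\eta k,\qquad\tau=\frac14\sqrt{\frac{D'}T}.$$
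We assume $\gamma\le1/2$ and $D'\le T$. Otherwise, by (3), the excess term in Theorem 1 is at least $2T$ for large enough $C$, and the learner may play arbitrarily.

Let $P_t(j)\propto\exp(\sum_{s<t}X_s^j)$, with $X_s^j$ defined below. The action distribution $p_t(\cdot\mid m_t)$ follows an expert drawn from $P_t$ with probability $1-\gamma$. With probability $\gamma$ it samples from the distribution of Lemma 1(c) for the vectors $m_{t,x}$.

Let $Q_t=\sum_xp_t(x\mid m_t)m_{t,x}m_{t,x}^\top$. Let $\bar m_t$ and $\bar h_t$ be the $P_t$-averages of $m_{t,x_t^j}$ and $h_t(x_t^j)$. Define
$$g_t^j=\eta\,(m_{t,x_t^j}-\bar m_t)^\top Q_t^+v_t,\qquad X_t^j=g_t^jy_t+2\eta\big(h_t(x_t^j)-\bar h_t\big)+3\rho^2(g_t^j)^2 .$$
Since $\|m_{t,x}\|^2_{Q_t^+}\le k/\gamma$ for all $x\in A_t$,
$$|g_t^j|\le2\eta k/\gamma=1/(4\rho)\le1/8.\tag{4}$$
Each expert also has a direction, given by $o_1^j=0$ and $o_{t+1}^j=\operatorname{proj}_I(o_t^j-g_t^j\zeta_t)$.

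**Tests.** In each round, a test $i$ names an action $a\in A_t$ and a vector $b$ with $\|b\|\le1/4$. Its score is
$$Z_t^i=b^\top(\phi_{a,c_t'}-m_{t,a})\in[-\tfrac12,\tfrac12].$$
We use four families of tests.

| Family | Index | Action $a$ | Vector $b$ |
|---|---|---|---|
| T1 | $(\pi,u)\in\Pi\times U$ | $\pi_t(u)$ | $\tau u$ |
| T2 | $u\in U$ | $x_t$ | $-\tau u$ |
| T3 | $u\in U$ | $x_t$ | $e_t^u\,u/16$ |
| T4 | expert $j$ | $x_t$ | $-g_t^j\,o_t^j$ |

Each family has total weight $1/4$, split equally into weights $\omega_i$. The wealth of test $i$ is $H_t^i=\omega_i\prod_{s\le t}(1+Z_s^i)$.

Given the past and $S_t$, the distribution $p_t(\cdot\mid m)$ and the pairs $(a,b)$ are known functions of a candidate forecast $m$ and a candidate action $x$. So before it draws either, the learner can compute, for $m\in U^{A_t}$ and $\psi\in B^{A_t}$,
$$F_t(m,\psi)=\sum_iH_{t-1}^i\sum_{x\in A_t}p_t(x\mid m)\;b_t^i(m,x)^\top\big(\psi_{a_t^i(m,x)}-m_{a_t^i(m,x)}\big).$$

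> **Algorithm 1** (calibrated features). For $t=1,\dots,T$:
>
> 1. Observe $S_t$ and form $A_t$.
> 2. Find a distribution $\nu_t$ on $U^{A_t}$ that minimizes $\max_{\psi\in B^{A_t}}\mathbb E_{m\sim\nu_t}F_t(m,\psi)$.
> 3. Draw $m_t\sim\nu_t$, carry out the repairs, and play $x_t\sim p_t(\cdot\mid m_t)$.
> 4. Observe $y_t$ and $c_t'$. Update the estimates, tracks, expert weights, directions and wealths.

### 4.1 Regret analysis: Proof of Theorem 1

The first lemma shows that the forecasts pass all tests.

**Lemma 3.** *With probability at least $1-\delta/8$, every test $i$ satisfies*
$$\sum_{t=1}^TZ_t^i\le\sum_{t=1}^T(Z_t^i)^2+\log\frac{16}{\delta\omega_i}.\tag{5}$$
*The logarithm is at most $D'$ for T1, at most $D$ for T2 and T3, and equal to $\Lambda$ for T4.*

*Proof.* Let $H_t=\sum_iH_t^i$, so that $H_0=1$. Given $\psi\in B^{A_t}$, round each $\psi_x$ to $U$. This gives a forecast $m$ with $F_t(m,\psi)\le H_{t-1}/(4T)$. The function $\mathbb E_{m\sim\nu}F_t(m,\psi)$ is affine in each of $\nu$ and $\psi$, and both range over compact convex sets. By the minimax theorem,
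$$\mathbb E_{m\sim\nu_t}F_t(m,\psi)\le H_{t-1}/(4T)\quad\text{for all }\psi\in B^{A_t}.$$
For $\psi_x=\bar\psi_{x,\mu_t}$, the left side is the expectation of $H_t-H_{t-1}$ given the past, $\mu_t$ and $S_t$. Hence $\mathbb EH_T\le e^{1/4}\le2$. With probability at least $1-\delta/8$ we therefore have $H_T^i\le H_T\le16/\delta$ for all $i$. Take logarithms and use $\log(1+Z)\ge Z-Z^2$ for $|Z|\le1/2$. ∎

The next two lemmas show that (5) can replace the assumption that rewards are linear in the forecasts. They are proved in Appendix A. Let
$$r_t(x)=m_{t,x}^\top\theta+2h_t(x)\in[-1,5].$$

**Lemma 4.** *Outside an event of probability at most $\delta/2$, (5) implies that for all experts $j$,*
$$\sum_t\big[r_t(x_t^j)-r_t(x_t)\big]\le55\rho\sqrt{kT\Lambda}.$$

**Lemma 5.** *Outside an event of probability at most $\delta/4$, (5) implies that some expert $j$ satisfies $|m_{t,x}^\top(q_t^j-\bar\theta)|\le h_t(x)$ for all $t$ and all $x\in A_t$.*

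In Lemma 4 it matters that T4 has just one test per expert. One test per expert and parameter would add $d\log T$ to $\Lambda$ and lose the gain of Case II. The directions $o_t^j$ avoid this.

*Proof of Theorem 1.* The conclusions of Lemmas 3–5 hold together with probability at least $1-7\delta/8$. Let $j$ be the expert from Lemma 5. For every $x\in A_t$,
$$m_{t,x}^\top\bar\theta\le m_{t,x}^\top q_t^j+h_t(x)\le m_{t,x_t^j}^\top q_t^j+h_t(x_t^j)\le r_t(x_t^j)+1/T .$$
Fix $\pi\in\Pi$ and write $x_t^\pi=\pi_t(\bar\theta)\in A_t$. Lemma 1(b) gives $\sum_th_t(x_t)\le\rho\kappa\sqrt{2TD}$. So by Lemma 4,
$$\sum_t(m_{t,x_t^\pi}-v_t)^\top\bar\theta\le55\rho\sqrt{kT\Lambda}+2\rho\kappa\sqrt{2TD}+2 .$$
Next apply (5) to the tests T1 and T2 with $u=\bar\theta$. Each of the sums
$$\sum_t(\phi_{x_t^\pi,c_t'}-m_{t,x_t^\pi})^\top\bar\theta,\qquad\sum_t(v_t-\phi_{x_t,c_t'})^\top\bar\theta$$
is at most $4\tau T+D'/\tau=5\sqrt{TD'}$. Adding the three bounds and replacing $\bar\theta$ by $\theta$, we get
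$$\sum_t\big[f(x_t^\pi,c_t')-f(x_t,c_t')\big]\le55\rho\sqrt{kT\Lambda}+2\rho\kappa\sqrt{2TD}+10\sqrt{TD'}+4 .$$
With $c_t$ in place of $c_t'$, the left side is $\mathcal R_T-\mathcal R_T^\pi$. This replacement adds a martingale with increments bounded by $4$. With probability at least $1-\delta/8$, that martingale is at most $4\sqrt{2TD'}$ for all $\pi\in\Pi$. The theorem now follows from (3) and $1\le\kappa\le\sqrt k\le\sqrt d$. ∎

### 4.2 When the context is revealed after the action

The proof never uses independence of $c_t$ and $c_t'$. If the realized context is revealed at the end of the round, we can take $c_t'=c_t$, and Theorem 1 holds with no extra sample.

If instead the learner is given $\mu_t$ itself, it can take $S_t=\mu_t$ and draw $c_t'$ on its own. The policy $\pi_t(u)=\arg\max_x\bar\psi_{x,\mu_t}^\top u$ has expected regret at most $2$. Theorem 1 then recovers the rate of Jin (2026) for exact features.

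### 4.3 An efficient algorithm for linear and kernelized rewards

In this subsection $B$ may be the unit ball of any separable Hilbert space. This covers reward functions in a reproducing kernel Hilbert space.

The learner uses $L$ samples to choose $x_t$. It then draws two batches of $M$ samples from $\mu_t$, independently of each other and of the reward. Let $\psi_t'$ and $\psi_t''$ be the averages of $\phi_{x_t,c}$ over these batches. Their product is an unbiased estimate of the exact design term.

Let $\Gamma\ge1$ bound $\log\det(I+\sum_{t\le T}\phi_t\phi_t^\top)$ for all sequences of $T$ feature vectors. In $\mathbb R^d$ we take $\Gamma=d\log(3T)$. For kernels, the supremum of this log-determinant is twice the maximum information gain. Set
$$\iota=\log(8T/\delta),\qquad\lambda=1+9\rho\iota\sqrt{T/M},\qquad\beta=\sqrt2\big(\rho\sqrt{\Gamma+2\iota}+2\sqrt\lambda\big).$$

> **Algorithm 2** (debiased UCB). Maintain
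> $$\hat V_t=\lambda I+\tfrac12\sum_{s\le t}\big(\psi_s'(\psi_s'')^\top+\psi_s''(\psi_s')^\top\big),\qquad\hat\theta_t=\hat V_t^{-1}\sum_{s\le t}\psi_s'y_s .$$
> In round $t$, maximize $\tilde\psi_{t,x}^\top u$ over $x\in\mathcal X$ and $u\in B$ with $\|u-\hat\theta_{t-1}\|_{\hat V_{t-1}}\le\beta$. Call the maximizer $(x_t,u_t)$ and play $x_t$. If $\hat V_{t-1}$ is not positive definite or no $u$ is feasible, play any action.

Each round requires one convex program with two quadratic constraints per action. For kernels, the computation takes place in the span of the sampled features.

Let $\mathfrak e_L=\sup_\mu\mathbb E\sup_x\|\tilde\psi_x-\bar\psi_{x,\mu}\|$, where $\tilde\psi_x$ is the average of $\phi_{x,c}$ over $L$ samples from $\mu$.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathcal R_T\le T\mathfrak e_L+4\beta\sqrt{T\Gamma}+8\sqrt{T\iota}\le T\big(\mathfrak e_L+M^{-1/2}\big)+C\rho\iota\Gamma\sqrt T .$$
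*For $K$ actions, $\mathfrak e_L\le(1+\sqrt{2\log K})/\sqrt L$.*

The proof is in Appendix B. In particular, $L=M=\lceil T\log K/\Gamma^2\rceil$ suffices for regret $\tilde O(\Gamma\sqrt T)$. In the linear case this is about $d^2$ times fewer samples than the schedule $L=t$, up to logarithmic factors.

## 5 Minimax Regret

Fix a feature map $\phi$. Let $\mathfrak R_L(\phi)$ be the minimax expected regret of learners that see $L$ independent samples per round *in total*. The corresponding value for a single round with known parameter is
$$\varepsilon_L(\phi)=\sup_{u\in B}\ \inf_\pi\ \sup_\mu\ \mathbb E_{S\sim\mu^{\otimes L}}\Big[\max_x\bar\psi_{x,\mu}^\top u-\bar\psi_{\pi(S),\mu}^\top u\Big],$$
where $\pi$ ranges over randomized maps from samples to actions. The proofs for this section are in Appendix C.

**Theorem 3.** *For every feature map and every $L\ge1$,*
$$\mathfrak R_L(\phi)\le T\varepsilon_{L-1}(\phi)+C\rho\kappa\sqrt{dT\log(3T)}.$$
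*If $\mathcal X$ and $\mathcal C$ are finite, then also $\mathfrak R_L(\phi)\ge T\varepsilon_L(\phi)$.*

Now let $\mathfrak R(T,d,K,L)$ be the supremum of $\mathfrak R_L(\phi)$ over $d$-dimensional feature maps with $K<\infty$ actions, under standard Gaussian noise.

**Theorem 4.** *For $d,K,L\ge2$ and $T\ge d^2$,*
$$\mathfrak R(T,d,K,L)=\Theta\Big(T\min\Big\{1,\sqrt{\tfrac{\log K}L}\Big\}\Big)+\tilde\Theta\Big(\min\{K,d\log K,d^2\}^{1/4}\sqrt{dT}\Big),$$
*where $\tilde\Theta$ hides only powers of $\log T$. If $K\to\infty$, $L/\log K\to\infty$ and $\kappa^2d\log T=o(T\log K/L)$, then*
$$\mathfrak R(T,d,K,L)=(1+o(1))\,T\sqrt{2\log K/L}.$$

Finally, Theorem 1 is false without the extra sample, however large $L$ is.

**Theorem 5.** *For all $L\ge0$ and $T\ge2$, there are a feature map with $d=2$ on finite sets and an informed policy $\pi$ using $L$ samples per round with the following property. For every learner that sees only these $L$ samples and its rewards, some noiseless environment gives*
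$$\mathbb E\mathcal R_T\ge T/12-1\qquad\text{and}\qquad\mathbb E\mathcal R_T^\pi\le1 .$$

## 6 Related Work

The model, its observed-context variant and its kernelized version are due to Kirschner and Krause (2019). Their kernel regret bound assumes exact mean embeddings, whereas Theorem 2 uses samples. Later work adds constraints or several agents, with the distribution given to the learner (Lin et al., 2022; Lin and Moothedath, 2022). Lamprier et al. (2018) estimate mean features from samples when the distributions do not change over time.

For exact features, the bound $O(d\sqrt T\log T)$ is due to Abbasi-Yadkori et al. (2011), and $O(d\sqrt{T\log T})$ to Zhang (2022). Jin (2026) found the optimal dependence on $K$. The repair experts and the use of the bonus $2h_t$ in the expert weights are taken from that paper, and we claim no new rate for exact features. The weight update builds on exponential weights with linear estimators (Bubeck et al., 2012; Zimmert and Lattimore, 2022). Update (2) is an online Newton step (Hazan et al., 2007).

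For inexact features, misspecification bounds multiply the feature error by $\sqrt d\,T$ (Lattimore et al., 2020; Foster et al., 2020). Maran and Szepesvári (2026) remove the analogous factor for Matérn kernels by spatial localization. Theorem 2 applies to every kernel, but only to errors caused by sampling. Yun et al. (2017) and Guo et al. (2023) study a single noisy observation of the features, under assumptions on the noise and on the feature sequence. Guo et al. debias the design matrix with a known or estimated error covariance. Algorithm 2 uses replicate measurements, another classical remedy (Fuller, 1987). As Yun et al. note, one can also run EXP4 (Auer et al., 2002) over a parameter net. This competes with an informed policy at cost $\tilde O(\sqrt{KdT})$ and needs no extra sample. Theorem 1 replaces $\sqrt K$ by $\kappa$, which stays bounded as $K\to\infty$, and Theorem 5 shows that this requires the extra sample.

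Lemma 3 is an instance of defensive forecasting (Vovk et al., 2005). Its minimax argument appears in Foster and Hart (2021) and, for vector forecasts used in decision making, in Noarov et al. (2023). Our contribution here is to forecast the *features* of a bandit problem, and to find tests that carry the optimal regret analysis over to these forecasts. The directions $o_t^j$ follow online gradient descent (Zinkevich, 2003). The construction for Theorem 5 uses the secret sharing scheme of Shamir (1979).

## 7 Conclusion

When a context distribution can only be sampled, one held-out sample per round separates the cost of sampling from the cost of learning the reward. This yields the minimax regret for all sample sizes when $T\ge d^2$, with logarithmic slack only in the learning term. Our efficient algorithm attains the optimal order of the sampling term, with learning term $\tilde O(d\sqrt T)$. We do not know whether the full guarantee of Theorem 1 can be achieved in polynomial time, even against the plug-in policy.

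## A Proof Details

Let
$$\xi_t=y_t-f(x_t,c_t')=f(x_t,c_t)-f(x_t,c_t')+\epsilon_t .$$
Given everything up to and including $x_t$, the difference of the first two terms on the right is centered and lies in $[-2,2]$. Hence $\xi_t$ is conditionally centered and $\rho$-subgaussian. By definition,
$$y_t=v_t^\top\theta+\zeta_t^\top\theta+\xi_t.\tag{6}$$

### A.1 Proof of Lemma 4

Let $\mathbb E_t$ condition on the past, $\mu_t$, $S_t$ and $m_t$. All $m_{t,x}$ lie in the range of $Q_t=\mathbb E_t[v_tv_t^\top]$. Therefore
$$\sum_jP_t(j)g_t^j=0,\qquad\mathbb E_t[g_t^jv_t]=\eta(m_{t,x_t^j}-\bar m_t),\tag{7}$$
and
$$\sum_jP_t(j)\,\mathbb E_t(g_t^j)^2\le\eta^2\sum_jP_t(j)\|m_{t,x_t^j}\|^2_{Q_t^+}\le\frac{\eta^2k}{1-\gamma}\le2k\eta^2.\tag{8}$$

*Upper bound on the gains.* Given also $x_t$, the reward has a mean $\bar y_t\in[-1,1]$ and is $\rho$-subgaussian around it. So $\mathbb E_t[e^{X_t^j}\mid x_t]\le e^{W^j}$, where
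$$W^j=g_t^j\bar y_t+2\eta\big(h_t(x_t^j)-\bar h_t\big)+\tfrac72\rho^2(g_t^j)^2 .$$
By (4), $\rho\ge2$ and $\eta\le1/32$, we have $|W^j|\le\frac{11}8\rho|g_t^j|+4\eta\le1$. Thus
$$e^{W^j}\le1+W^j+(W^j)^2\le1+W^j+4\rho^2(g_t^j)^2+32\eta^2 .$$
The first two terms of $W^j$ average to zero under $P_t$. By (8),
$$\mathbb E_t\sum_jP_t(j)e^{X_t^j}\le1+15k\rho^2\eta^2+32\eta^2\le1+23k\rho^2\eta^2=1+23\Lambda/T .$$
It follows that $\mathbb E\big[N^{-1}\sum_j\exp(\sum_tX_t^j)\big]\le e^{23\Lambda}$. With probability at least $1-\delta/8$,
$$\sum_tX_t^j\le24\Lambda\quad\text{for all }j.\tag{9}$$

*Lower bound on the gains.* Write $G^j=\sum_t(g_t^j)^2$. We treat the three terms of (6) in turn.

First, $Y=g_t^jv_t^\top\theta$ satisfies $|Y|\le|g_t^j|\le1/8$. Hence $\mathbb E_te^{-Y-Y^2}\le1-\mathbb E_tY\le e^{-\mathbb E_tY}$. By Lemma 1(a), (7) and a union bound, with probability at least $1-\delta/8$, for all $j$,
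$$\eta\sum_t(m_{t,x_t^j}-\bar m_t)^\top\theta\le\sum_tg_t^jv_t^\top\theta+G^j+\Lambda .$$

Second, Lemma 1(a) and a union bound give, with probability at least $1-\delta/8$, for all $j$,
$$-\sum_tg_t^j\xi_t\le\tfrac12\rho^2G^j+\Lambda .$$

Third, the update of the direction gives
$$\|o_{t+1}^j-\theta\|^2\le\|o_t^j-\theta\|^2-2g_t^j\zeta_t^\top(o_t^j-\theta)+4(g_t^j)^2 .$$
Sum over $t$, and then apply (5) to the test T4 of expert $j$:
$$-\sum_tg_t^j\zeta_t^\top\theta\le-\sum_tg_t^j\zeta_t^\top o_t^j+2G^j+\tfrac12\le6G^j+\Lambda+\tfrac12 .$$

Combine these three bounds with (6), and use $7+\rho^2/2\le3\rho^2$ and (9). This gives
$$\eta\sum_t\Big[r_t(x_t^j)-\sum_{j'}P_t(j')r_t(x_t^{j'})\Big]\le\sum_tX_t^j+4\Lambda\le28\Lambda .$$

*Passing to the played action.* The $P_t$-average of $r_t(x_t^{j'})$ exceeds $\mathbb E_tr_t(x_t)$ by at most $6\gamma$. By Azuma–Hoeffding, $\sum_t[\mathbb E_tr_t(x_t)-r_t(x_t)]\le6\sqrt{T\Lambda/2}$ with probability at least $1-\delta/8$. The total is
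$$28\Lambda/\eta+6\gamma T+6\sqrt{T\Lambda/2}\le55\rho\sqrt{kT\Lambda}.\qquad∎$$

### A.2 Proof of Lemma 5

In Case I, take the expert $\bar\theta$.

In Case II, consider the track of $\bar\theta$. Write $q_t=\tilde q_t^{\bar\theta}$ and $e_t=e_t^{\bar\theta}$. The stopping rule of the track, together with $m_{t,x},q_t,\bar\theta\in B$, gives $|m_{t,x}^\top(q_t-\bar\theta)|\le h_t(x)$ for all $x\in A_t$. It suffices to show that the track makes at most $24D/\kappa^2$ repairs. The list of these repairs is then an expert with the same estimates.

Let $n_t$ be the number of repairs in round $t$, and let $w_t=\|v_t\|^2_{V_t^{-1}}\le1$. Let $\Phi_t$ be the squared $V_t$-distance from the track to $\bar\theta$ after update (2), so that $\Phi_0\le1$. Expanding the square in (2) and using $V_t=V_{t-1}+v_tv_t^\top$, we find
$$\Phi_t\le\Phi_{t-1}-z^2n_t-e_t^2+2e_t(y_t-v_t^\top\bar\theta)+w_t(y_t-v_t^\top q_t)^2.\tag{10}$$

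*The cross term.* We have $y_t-v_t^\top\bar\theta=\zeta_t^\top\bar\theta+\xi_t+\phi_{x_t,c_t'}^\top(\theta-\bar\theta)$, and bound the three parts as follows.

- The test T3 with $u=\bar\theta$ has squared score at most $e_t^2/64$. So (5) gives $\sum_te_t\zeta_t^\top\bar\theta\le\frac14\sum_te_t^2+16D$.
- Apply Lemma 1(a) to $e_t\xi_t/(2\rho^2)-e_t^2/(8\rho^2)$. With probability at least $1-\delta/8$, this gives $\sum_te_t\xi_t\le\frac14\sum_te_t^2+2\rho^2D$.
- The rounding error satisfies $\sum_te_t\phi_{x_t,c_t'}^\top(\theta-\bar\theta)\le2$.

*The last term.* We have $(y_t-v_t^\top q_t)^2\le2\xi_t^2+8$. A $\rho$-subgaussian variable $\xi$ satisfies $\mathbb Ee^{\xi^2/(4\rho^2)}\le\sqrt2$. By Jensen's inequality, the conditional mean of $e^{w_t\xi_t^2/(4\rho^2)}$ is therefore at most $e^{w_t}$. Lemma 1(a) and (b) give, with probability at least $1-\delta/8$,
$$\sum_tw_t\xi_t^2\le4\rho^2\Big(\sum_tw_t+\log\frac8\delta\Big)\le4\rho^2D .$$

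Now sum (10). The terms in $\sum_te_t^2$ cancel, and $\Phi_T\ge0$. Hence
$$z^2\sum_tn_t\le5+40D+12\rho^2D\le24\rho^2D .$$
Since $z=\rho\kappa$, this is the required bound. ∎

## B Debiased UCB: Proof of Theorem 2

We use two concentration results in separable Hilbert spaces.

- If martingale increments have norms at most $b_1,\dots,b_n$, then with probability at least $1-2e^{-\iota}$ all partial sums have norm at most $(2\iota\sum_ib_i^2)^{1/2}$ (Pinelis, 1994, Theorem 3.5).
- Let $\psi_s$ be predictable, let $\chi_s$ be conditionally centered and $\rho$-subgaussian, and let $V_t=\lambda I+\sum_{s\le t}\psi_s\psi_s^\top$. With probability at least $1-e^{-\iota}$, for all $t$, we have $\|\sum_{s\le t}\psi_s\chi_s\|^2_{V_t^{-1}}\le\rho^2(\log\det(V_t/\lambda)+2\iota)$ (Abbasi-Yadkori et al., 2011; for Hilbert spaces, Abbasi-Yadkori, 2012, Chapter 3).

In this appendix, $\psi_t=\bar\psi_{x_t,\mu_t}$, $\chi_t=y_t-\psi_t^\top\theta$, and $V_t$ is as in the second result. For positive definite $A$, the map $v\mapsto\det(A+vv^\top)=\det(A)(1+v^\top A^{-1}v)$ is convex. Applying Jensen's inequality to one vector at a time shows that $\Gamma$ also bounds $\log\det(I+\sum_t\psi_t\psi_t^\top)$.

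*Accuracy of the statistics.* Write
$$\psi_s'(\psi_s'')^\top-\psi_s\psi_s^\top=(\psi_s'-\psi_s)\psi_s^\top+\psi_s'(\psi_s''-\psi_s)^\top$$
and reveal the batch samples one at a time. This gives a martingale with $2MT$ increments, each of Hilbert–Schmidt norm at most $2/M$. Thus, for all $t$,
$$\|\hat V_t-V_t\|\le4\sqrt{T\iota/M}\le\lambda/2,\qquad\text{so}\qquad\hat V_t\succeq V_t/2 .$$

Let $Y=1+\sigma\sqrt{2\iota}\le\frac32\rho\sqrt\iota$. With probability at least $1-2Te^{-\iota}$, all rewards satisfy $|y_s|\le Y$. The sum $\sum_sy_s\mathbf 1\{|y_s|\le Y\}(\psi_s'-\psi_s)$ is a martingale with $MT$ increments of norm at most $2Y/M$. Thus, for all $t$,
$$\Big\|\sum_{s\le t}y_s(\psi_s'-\psi_s)\Big\|\le Y\sqrt{8T\iota/M}\le\lambda/2 .$$

*Confidence set.* We have
$$\hat V_t(\hat\theta_t-\theta)=\sum_{s\le t}\psi_s\chi_s+\sum_{s\le t}y_s(\psi_s'-\psi_s)-(\hat V_t-V_t)\theta-\lambda\theta .$$
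The right side has $V_t^{-1}$-norm at most $\rho\sqrt{\Gamma+2\iota}+2\sqrt\lambda$. Therefore $\|\hat\theta_t-\theta\|_{\hat V_t}\le\beta$. So $\theta$ is feasible in every round, and $\|u_t-\theta\|_{V_{t-1}}\le2\sqrt2\beta$.

*Regret.* Let $E_t=\sup_x\|\tilde\psi_{t,x}-\bar\psi_{x,\mu_t}\|$. Since $\theta$ is feasible and $\|u_t\|\le1$,
$$\tilde\psi_{t,x_t^*}^\top\theta\le\tilde\psi_{t,x_t}^\top u_t\le\psi_t^\top\theta+2\sqrt2\beta\|\psi_t\|_{V_{t-1}^{-1}}+E_t .$$
By Lemma 1(b),
$$\mathcal R_T\le4\beta\sqrt{T\Gamma}+\sum_t\Big[f(x_t^*,c_t)-\tilde\psi_{t,x_t^*}^\top\theta+\psi_t^\top\theta-f(x_t,c_t)+E_t\Big].$$
Each bracket lies in $[-4,6]$ and has mean at most $\mathfrak e_L$ given the past and $\mu_t$. With probability at least $1-e^{-\iota}$, the sum is at most $T\mathfrak e_L+8\sqrt{T\iota}$. The failure probabilities add up to $(2T+6)e^{-\iota}\le\delta$. This proves the first inequality of the theorem.

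For the second inequality, the part of $4\beta\sqrt{T\Gamma}$ that depends on $M$ is at most
$$24\sqrt2\,\Big(\frac T{\sqrt M}\cdot\rho\iota\Gamma\sqrt T\Big)^{1/2}\le\frac T{\sqrt M}+288\rho\iota\Gamma\sqrt T .$$
The remaining terms are $O(\rho\iota\Gamma\sqrt T)$.

Finally, $\|\tilde\psi_x-\bar\psi_{x,\mu}\|$ has mean at most $L^{-1/2}$. One sample changes it by at most $2/L$, so by the bounded differences inequality it is $L^{-1/2}$-subgaussian around its mean. The maximal inequality for $K$ subgaussian variables gives the bound on $\mathfrak e_L$. ∎

## C Details on the Minimax Regret

### C.1 Proof of Theorem 3

For each $u\in U$, choose a rule whose worst-case loss under $u$, with $L-1$ samples, is at most $\varepsilon_{L-1}(\phi)+1/T$. These rules form an informed policy $\pi$. Replacing $\bar\theta$ by $\theta$ changes the loss by at most $2/T$ per round, so $\mathbb E\mathcal R_T^\pi\le T\varepsilon_{L-1}(\phi)+3$. Hold out the remaining sample as $c_t'$, and apply Theorem 1 with $\Pi=\{\pi\}$ and $\delta=1/T$. Since $\mathcal R_T-\mathcal R_T^\pi\le2T$ always, the upper bound follows.

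For the lower bound, fix $\theta=u$. When $\mathcal X$ and $\mathcal C$ are finite, the randomized rules form a compact convex set on which the loss is affine and continuous. By the minimax theorem, $\inf_\pi\sup_\mu$ of the loss equals the supremum of the Bayes loss over finitely supported priors on $\mu$. Draw the $\mu_t$ independently from such a prior. Given the past, the learner's action is a randomized function of the current $L$ samples. Its expected regret in each round is therefore at least the Bayes loss. Take the supremum over priors and over $u$. ∎

### C.2 Proof of Theorem 4

*Upper bound on $\varepsilon_L$.* Fix $u$ and $\mu$. The errors $(\tilde\psi_x-\bar\psi_{x,\mu})^\top u$ are centered and $L^{-1/2}$-subgaussian. The loss of the plug-in rule is at most the largest error minus the error at the optimal action. Its expected loss is therefore at most $\sqrt{2\log K/L}$, which also bounds $\varepsilon_L(\phi)$. Using $\bar\theta$ in place of $\theta$ adds at most $2/T$ per round.

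*Lower bound on $\varepsilon_L$.* Let $u$ be a unit vector, $\mathcal C=\{\pm1\}^K$ and $\phi_{x,c}=c_xu$. Fix $\alpha\in(0,1/2]$ and set
$$a=\frac{2(1-\alpha)^2\log K}L,\qquad\Delta=\sqrt{\frac a{1+a}},\qquad r=\frac1{1-\alpha}\in(1,2].$$
Under $\mu^j$ the coordinates are independent, coordinate $j$ has mean $\Delta$, and the others have mean zero. Let $\ell_j$ be the likelihood ratio of $L$ samples under $\mu^j$ against the uniform distribution, whose expectation we denote by $\mathbb E_0$. Since $|\binom ri|\le\binom r2$ for $i\ge2$,
$$\mathbb E_0\ell_j^r=\Big(\sum_{i\ge0}\binom r{2i}\Delta^{2i}\Big)^L\le\Big(1+\binom r2a\Big)^L .$$
For a uniformly random $j$, any rule selects $j$ with probability at most
$$\frac1K\mathbb E_0\max_j\ell_j\le K^{-\alpha}(\mathbb E_0\ell_1^r)^{1/r}\le K^{-\alpha}e^{L(r-1)a/2}=K^{-\alpha^2}.$$
Every other choice loses $\Delta$, so
$$\varepsilon_L(\phi)\ge(1-K^{-\alpha^2})\sqrt{a/(1+a)}.\tag{11}$$

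*Conclusion.* With $\alpha=1/2$, the right side of (11) is at least a constant times $\min\{1,\sqrt{\log K/L}\}$. By Theorem 3, the first term in Theorem 4 is thus a lower bound. The second term is a lower bound by Lemma 2, because one sample reveals a point mass. The larger of the two is at least half their sum.

The upper bound follows from Theorem 3, the bound on $\varepsilon_{L-1}$, and $\mathcal R_T\le2T$. Here we use that
$$\kappa^4\le C\min\{K,d\log K,d^2\}\log T\quad\text{for }T\ge d^2 .$$

In the asymptotic regime of the last claim, Theorem 3 gives the upper bound $(1+o(1))T\sqrt{2\log K/L}$. The matching lower bound follows from (11) with $\alpha=(\log K)^{-1/3}$. ∎

### C.3 Proof of Theorem 5

*The instance.* Let $\mathbb F$ be a prime field with $|\mathbb F|>(L+1)^2T^2$. The actions are the polynomials over $\mathbb F$ of degree at most $L$. The contexts are the pairs $(a,b)\in\mathbb F^2$ with $a\ne0$, and
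$$\phi_{x,(a,b)}=(\mathbf 1\{x(a)=b\},\,0).$$
Let $n=\lceil T/3\rceil$. For $s\in\{0,\dots,n-1\}$, put $\theta^s=(\frac12,\frac{3s}T-\frac12)\in B$. These points are at least $3/T$ apart, so $\bar\theta$ determines $s$.

In environment $s$ the parameter is $\theta^s$. In each round a polynomial $G_t$ is drawn independently and uniformly subject to $G_t(0)=s$. The distribution $\mu_t$ is uniform on $\{(a,G_t(a)):a\ne0\}$. The optimal action is $G_t$, and it always earns $1/2$, the largest possible reward.

*The informed policy.* It reads $s$ from $\bar\theta$ and interpolates through $(0,s)$ and the $L$ samples. This recovers $G_t$ unless two samples coincide, which has probability at most $L^2/(|\mathbb F|-1)$. Hence $\mathbb E\mathcal R_T^\pi\le1$ for every $s$.

*The learner.* Let $s$ be uniform. The values of $G_t$ at any $L$ or fewer distinct nonzero points are independent and uniform. So the signals are independent of $s$.

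Let $x_t^0$ be the action that the learner would play on these signals, with the same internal randomness, if all earlier rewards were zero. The sequence $(x_t^0)$ is also independent of $s$. Let $t_0$ be the first round with $x_t^0(0)=s$, or $\infty$ if there is none. Then $\mathbb P(t_0>t)\ge1-t/n$.

For $t<t_0$, the polynomials $x_t^0$ and $G_t$ differ, so they agree on at most $L$ points. With probability at least $1-TL/(|\mathbb F|-1)$, we therefore have $f(x_t^0,c_t)=0$ in all rounds before $t_0$. On this event the learner does play $x_t^0$ in these rounds, and loses $1/2$ in each. No round has negative regret, so
$$\mathbb E\mathcal R_T\ge\frac12\sum_{t=1}^n\Big(1-\frac tn\Big)-\frac{T^2L}{2(|\mathbb F|-1)}\ge\frac{n-1}4-\frac12\ge\frac T{12}-1 .$$
This holds on average over $s$, and hence for some $s$. ∎
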